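# Two Hops or Infinitely Many: Sufficiency of the Graph Encoder Embedding in Sparse Latent Position Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The graph encoder embedding of a vertex retains everything that its own adjacency row says about its label. This paper asks how much more must be read to retain everything that the whole graph says. We consider undirected graphs with edge probabilities $\kappa(X_i,X_j)/n$, for a bounded kernel $\kappa$ on a general latent space, when all other labels are known. We prove that the smallest neighborhood radius that asymptotically preserves the conditional label distribution is $0$, $1$, $2$ or $\infty$. Thus, whenever some bounded-radius method recovers this distribution, the labels and principal encoder rows of the neighbors already determine it.

For kernels bounded away from zero, we prove two further results. First, a single two-pass encoder classifier, fitted by logistic regression, is asymptotically Bayes optimal in every model of finite radius. Second, the excess Brier risk $G_r$ of the best radius-$r$ rule satisfies $G_r\ge (G_2/C)^{2r+4}$ for $r\ge2$, where $C$ depends only on the kernel bounds and the smallest class probability. An exponent linear in $r$ is necessary. The restriction on the radius also holds for general vertex attributes and bounded prediction targets.

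## I. Introduction

Graph data often come with vertex labels, and a basic task is to predict an unknown label from the edges and the known labels. Many scalable methods are local: they inspect only the vertices within some distance $r$ of the target. Graph convolutional networks [1] are a prominent example, with $r$ set by the number of layers. How large $r$ needs to be is one of the first design questions for such methods.

The one-hot graph encoder embedding [2] takes $r=1$ and records how many neighbors a vertex has in each class. Shen, Dong, Priebe, Larson, Trinh and Park [3] proved that these counts preserve the conditional distribution of the label given one adjacency row, in every latent position model. They also proved that only the coordinates of the *principal communities* are needed.

The rest of the graph can nevertheless be informative, because it says something about the latent positions of the neighbors. Iterative extensions of the encoder were proposed in [4] and suggested in [3]. One might therefore expect a hierarchy in which each additional hop makes the method optimal for more models.

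We prove that, on sparse graphs, this hierarchy ends at the second hop. Throughout, edges are undirected and have probabilities $\kappa/n$ with $\kappa$ bounded. A radius is called sufficient if it asymptotically recovers the conditional distribution of the label given the entire graph and all other labels.

- If any finite radius is sufficient, then radius two is sufficient (Theorem 1). No block structure, finite rank or smoothness is assumed.
- If, in addition, $\kappa$ is bounded away from zero, the Bayes rule is additive in the encoder rows of the vertex and its neighbors. It can be learned from the graph without knowing the model (Theorem 2).
- For kernels bounded away from zero, the conclusion is stable. If radius $r$ comes within $\epsilon$ of the optimal Brier risk, then radius two comes within $C\epsilon^{1/(2r+4)}$ (Theorem 3).
- The restriction on the radius extends to general attributes and bounded targets. When a positive fraction of labels is missing at random, either the degree alone is sufficient or no finite radius is (Theorem 4).

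Theorem 5 places the standard random graph models in this classification and shows that all four radii occur.

Earlier work addresses related questions. Spectral embedding gives universally consistent vertex classification in suitable dense models [5]. For sparse contextual block models, the best rule of each fixed radius is identified in [6]. For symmetric block models with side information, [7] and [8] give conditions under which local rules become optimal as $r\to\infty$. We know of no earlier result that restricts which finite radii can be optimal.

The proofs build on known devices. Reversibility was used by Burke and Rosenblatt [9] to constrain functions of a Markov chain that remain Markov. Subdividing an edge and interpolating through the spectrum appears in [10], [11]. The gluing argument behind Theorem 3 is a form of reflection positivity [12].

The restriction on the radius concerns the conditional label distribution, as in [3]. It is not asserted for methods that attain only the Bayes misclassification rate, or for graphs of growing degree. All proofs are in the appendix.

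## II. The Main Method

This section describes the classifier analyzed in Theorem 2. Write $e_k$ for the $k$th coordinate vector, with $e_0=0$, and write $j\sim i$ when $i$ and $j$ are adjacent.

### A. Two-Pass Encoder Classification

- **Input:** An adjacency matrix $\mathbf A\in\{0,1\}^{n\times n}$, a label vector $\mathbf Y\in\{0,1,\ldots,K\}^n$, and an integer cutoff $m$. Vertex $1$ is the test vertex and is the only one with label $0$.

- **Step 1 (Encoder):** Let $n_k$ be the number of vertices with label $k$, and set $\mathbf W(i,k)=1(\mathbf Y(i)=k)/n_k$. Compute $\mathbf Z=\mathbf A\mathbf W$. Express its rows as counts, $\mathbf N_i(k)=n_k\mathbf Z(i,k)$.

- **Step 2 (Second Pass):** Given a table $\varphi:[K]\times\mathbb Z_{\ge0}^K\to\mathbb R$, score the label $y$ at vertex $i$ by
$$
S_i^\varphi(y)=\varphi(y,\mathbf N_i)+\sum_{j\sim i}\varphi\big(\mathbf Y(j),\ \mathbf N_j-e_{\mathbf Y(i)}+e_y\big). \tag{1}
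$$
Let $\eta_i^\varphi$ be the probability vector proportional to $\exp S_i^\varphi$.

- **Step 3 (Fitting):** Choose $\hat\varphi$ to minimize $-\sum_i\log\eta_i^\varphi(\mathbf Y(i))$, summed over vertices at distance more than two from vertex $1$. The minimum is over tables with $|\varphi|\le m^2$ that vanish on count vectors of total size greater than $m$.

- **Output:** The probability vector $\hat\eta=\eta_1^{\hat\varphi}$ and a label maximizing it.

### B. On Normalization

The method uses counts and does not project rows onto the unit sphere, since degree can carry label information. Subtracting $e_{\mathbf Y(i)}$ in (1) prevents a training vertex from seeing its own label through its neighbors.

### C. Computational Complexity

For a graph with $s$ edges, Step 1 costs $O(nK+s)$. Evaluating all scores takes $O((n+s)K)$ table lookups. The scores are linear in $\varphi$, so Step 3 is a convex multinomial logistic regression. It is an instance of Besag's pseudo-likelihood method [13].

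## III. Population Definition and Supporting Theory

### A. Existing Random Graph Models

Let $X_1,\ldots,X_n$ be independent with law $\mu$ on a standard Borel space $\Omega$. The label is $Y_i=y(X_i)\in[K]$. This loses no generality, because a label can be appended to the latent variable. Class $k$ occupies a set $\Omega_k$ of probability $\pi_k>0$.

Given the latent variables, edges are independent and
$$
\mathbf A(i,j)=\mathbf A(j,i)\sim\text{Bernoulli}\big(\kappa(X_i,X_j)/n\big),\qquad i<j.
$$
The kernel $\kappa\ge0$ is fixed, symmetric, measurable and bounded. This is the sparse version of the random Bernoulli graph of [3], and an inhomogeneous random graph in the sense of [14]. The limiting expected degree at $x$ is
$$
d(x)=\int\kappa(x,u)\,\mu(du).
$$
We call the model **$M$-positive** if $1/M\le\kappa\le M$ and every $\pi_k\ge1/M$.

The framework includes the following models.

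- The degree-corrected stochastic block model (DC-SBM) [15] has $\kappa(x,u)=\theta(x)\theta(u)B(y(x),y(u))$. Constant $\theta$ gives the stochastic block model (SBM).
- The popularity-adjusted block model (PABM) [16] has $\kappa(x,u)=a_{y(u)}(x)\,a_{y(x)}(u)$. Thus each block $\Omega_k\times\Omega_l$ has rank at most one.
- The random dot product graph (RDPG) has $\kappa(x,u)=x^\top u$.

Following [3], community $k$ is *redundant* if $x\mapsto\int_{\Omega_k}\kappa(x,u)\mu(du)$ is almost surely constant. Otherwise it is *principal*. Write $D$ for the set of principal communities and $\mathbf N_j^D$ for the corresponding coordinates of $\mathbf N_j$.

### B. Defining the Sufficient Radius

The whole-graph conditional distribution is
$$
\eta_n^*=\text{Prob}(Y_1=\cdot\mid\mathbf A,Y_2,\ldots,Y_n).
$$
The *$r$-neighborhood* is the rooted subgraph induced by the vertices within distance $r$ of vertex $1$, with all labels except $Y_1$. Let $\eta_{n,r}$ be the conditional distribution of $Y_1$ given this neighborhood.

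**Definition 1.** The excess risk at radius $r$ and the sufficient radius are
$$
G_r=\limsup_{n\to\infty}E\|\eta_n^*-\eta_{n,r}\|^2,
\qquad r^*=\min\{r:G_r=0\}.
$$
The norm is Euclidean, and $r^*=\infty$ if there is no such $r$.

Thus $G_r$ is the asymptotic excess Brier risk of the best radius-$r$ rule, even when that rule knows the model and has unlimited computation. Neighborhoods are trees with probability tending to one. Radius one therefore corresponds to the encoder row of the test vertex.

### C. The Two-Hop Property

**Theorem 1.** *For every model of Section III-A,*
$$
r^*\in\{0,1,2,\infty\}.
$$
*If $r^*<\infty$, there is a function $\eta$ of the multiset $\{(Y_j,\mathbf N_j^D):j\sim1\}$ such that $E\|\eta_n^*-\eta\|^2\to0$.*

The idea is to replace one edge by a long path. If a finite radius is sufficient, what lies beyond a long enough path has no effect on the prediction. The path acts through powers of a self-adjoint operator, and such an operator has no nilpotent part. The effect must therefore already vanish across the original edge.

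The argument applies to edges whose endpoints both show their labels. It does not apply to edges at the test vertex, which is why two hops can be needed.

### D. Bayes Optimality of the Two-Pass Encoder

Theorem 1 allows an arbitrary function of the neighbors' rows. For positive kernels, that function has the additive form (1).

**Theorem 2.** *Suppose $\inf\kappa>0$ and $r^*<\infty$. Then there is a table $\varphi$ with $E\|\eta_n^*-\eta_1^\varphi\|^2\to0$. Moreover, the method of Section II satisfies*
$$
\lim_{m\to\infty}\limsup_{n\to\infty}E\|\eta_n^*-\hat\eta\|^2=0.
$$
*In the same limit, its misclassification probability exceeds the whole-graph Bayes error by a vanishing amount.*

The method uses no information about $\Omega$, $\mu$ or $\kappa$. Among models with $\inf\kappa>0$, it recovers $\eta_n^*$ whenever any bounded-radius method does.

### E. Stability of the Two-Hop Property

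The next result also applies when $r^*=\infty$.

**Theorem 3.** *For every $M$ there is a constant $C=C(M)$ such that every $M$-positive model satisfies*
$$
G_r\ge(G_2/C)^{2r+4}\qquad\text{for all }r\ge2.
$$

The constant does not depend on the dimension or structure of the latent space. In particular, either two hops are sufficient, or reaching excess risk $\epsilon<G_2$ requires
$$
r\ge\frac{\log(1/\epsilon)}{2\log(C/G_2)}-2.
$$

### F. Vertex Attributes and Missing Labels

Suppose more generally that each vertex $i\ne1$ shows an attribute $o(X_i)$, while vertex $1$ shows $o_0(X_1)$. Both take values in standard Borel spaces. Independent attribute noise can be included in the latent variable, so Gaussian features are covered. The target is a bounded vector $\xi(X_1)$. Define $G_r$ and $r^*$ using conditional expectations of this target.

**Theorem 4.** *For every bounded kernel, the following hold.*

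*(a) For all such attributes and targets, $r^*\in\{0,1,2,\infty\}$.*

*(b) If $o_0=o$, then $r^*\in\{0,1,\infty\}$.*

*(c) In the label prediction problem, suppose each other label is independently hidden with a fixed probability $\epsilon\in(0,1)$. Then either $r^*=\infty$, or the whole-graph conditional distribution is asymptotically a function of the degree of vertex $1$ alone.*

Part (b) covers graph neural networks that receive only vertex features. Part (c) covers cross-validation in which a fixed fraction of labels is withheld at random.

## IV. Standard Models

**Theorem 5.** *Consider models with $\inf\kappa>0$.*

*(a) Every DC-SBM has $r^*\le1$. Every PABM has $r^*\le2$.*

*(b) Suppose $\kappa(x,u)=x^\top Ju$, with bounded latent vectors in $\mathbb R^p$ and an invertible symmetric matrix $J$. Suppose the weighted class means $b_k=E[Xe^{-d(X)}1(Y=k)]$ span $\mathbb R^p$. Then $r^*<\infty$ if and only if the model is a PABM. For $J=I$, this holds if and only if it is a DC-SBM.*

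*(c) All four values of $r^*$ occur. There is a model with $r^*=2$ in which the test vertex's encoder row is asymptotically independent of its label.*

*(d) There are $2$-positive models, indexed by $t\in(0,1/2]$, with $G_2\ge ct^6$ and $G_r\le C(r+1)t^{2r}$ for absolute constants $c,C>0$. Hence the exponent in Theorem 3 cannot be smaller than $r/3$.*

Part (a) extends the one-row guarantee of [3] to the whole graph for sparse DC-SBMs with positive kernels. By part (b), for any other positive RDPG satisfying the spanning condition, neither the encoder nor any method of bounded radius has that guarantee.

## V. Conclusion

In sparse latent position graphs with a bounded kernel, a bounded-radius method can recover the whole-graph label distribution only if the neighbors' labels and principal encoder rows already determine it. For kernels bounded away from zero, one additive two-pass classifier handles all such models. In every remaining model with such a kernel, the excess risk decreases at most exponentially with the radius.

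Additional hops can still reduce risk in those remaining models. Two questions are left open: the best dependence of Theorem 3 on the degree, and a corresponding stability bound for the additive classifier itself.

## APPENDIX

The proofs use the following notation.

**The limiting tree.** The root has a latent point with law $\mu$. The children of a vertex at $x$ form a Poisson process of intensity $\kappa(x,u)\mu(du)$, listed in uniformly random order.

Let $\eta_r$ be the conditional expectation of the target given the observations through depth $r$. Let $\eta_\infty$ be its martingale limit, and set
$$
g_r=E\|\eta_\infty-\eta_r\|^2.
$$
For label prediction, the target is $e_Y$.

**Marks.** Write $\mu=\int\mu_o\,\lambda(do)$ according to the observed mark $o$. For labels, $\lambda$ is counting measure and $\mu_k$ is the restriction of $\mu$ to $\Omega_k$. For general attributes, $\lambda$ is their law and $\mu_o$ is the conditional law. Put $\nu=e^{-d}\mu$ and $\nu_o=e^{-d}\mu_o$.

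**Patterns.** A *pattern* is a finite ordered rooted marked tree whose vertices are *closed* or *open*. A closed vertex has exactly the listed children. An open vertex is a leaf whose children are unspecified. Define
$$
L(T)=\int\prod_{uv\in T}\kappa(x_u,x_v)
\prod_{v\text{ closed}}\nu_{o_v}(dx_v)
\prod_{v\text{ open}}\mu_{o_v}(dx_v). \tag{2}
$$
A closed root showing nothing is integrated against $\nu$. A root showing $o_0$ uses the corresponding disintegration.

If $q_v$ is the number of listed children of $v$, the probability of matching $T$ is $L(T)/\prod_vq_v!$. For continuous marks, this is a density. Write $L^\xi(T)$ for (2) with the target inserted at the root. The conditional mean of the target given the pattern is $L^\xi(T)/L(T)$.

We also write $f\wedge h=f\otimes h-h\otimes f$.

**Passing from the graph to the tree.** Consider a fixed tree-shaped neighborhood with specified latent points. The choices of its vertex indices cancel the factors $1/n$ on its edges. The probability that its inner vertices have no further neighbors tends to $\prod_v e^{-d(x_v)}$. Its density therefore converges to the branching-process density.

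By Scheffé's lemma, neighborhoods converge in total variation, including their latent points. The same calculation shows that the neighborhoods of two fixed vertices are asymptotically independent.

Optimal squared-error risk for a bounded target is continuous in total variation. Orthogonality of martingale increments now gives
$$
G_r=G_\infty+g_r,\qquad
G_\infty:=\limsup_nE\|\eta_n^*\|^2-E\|\eta_\infty\|^2\ge0. \tag{3}
$$

### Proof of Theorem 1

We allow general marks and targets, so the argument also proves Theorem 4(a). By (3), it suffices to show that $g_r=0$ implies $g_2=0$. We may assume $r\ge3$ and treat each coordinate of the target separately. There are three parts: (i) subdivide an edge, (ii) undo the subdivision, and (iii) prune the tree.

(i) Fix the shape of a pattern $T$ whose vertices at depth less than $r$ are closed. Let $b$ have depth two and parent $a$. Let $T'$ be obtained by deleting the descendants of $b$, leaving $b$ as a closed leaf.

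For $j\ge1$, replace $ab$ in both patterns by a path of $j$ edges through new closed vertices. Call the results $T_j$ and $T_j'$, and give common vertices the same marks. Set
$$
\Delta_j=L^\xi(T_j)L(T_j')-L(T_j)L^\xi(T_j').
$$
For $j\ge r$, the two patterns specify the same $r$-neighborhood. Since $\eta_\infty=\eta_r$, both satisfy $L^\xi=\eta_rL$ for almost every choice of marks. Hence
$$
\Delta_j=0\quad\text{almost everywhere, for all }j\ge r. \tag{4}
$$

(ii) Number the path vertices from $0$ to $j$, starting at $a$. Integrating out all other vertices gives
$$
L(T_j)=\int f(x_0)\prod_{i=1}^j\kappa(x_{i-1},x_i)\,w(x_j)\prod_{i=0}^j\nu_{o_i}(dx_i). \tag{5}
$$
For $L^\xi$, the function $f$ is replaced by a function $f^\xi$. For $T_j'$, the function $w$ is replaced by $1$.

These functions are bounded and do not depend on $j$. The functions $f,f^\xi$ depend on the marks on the side of $a$, excluding $a$. The function $w$ depends on the marks strictly below $b$.

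On $\Omega^4$, define the finite measure $\boldsymbol\nu=\int\nu_o^{\otimes4}\lambda(do)$. Let $\mathcal T$ be the integral operator on $L^2(\boldsymbol\nu)$ with kernel $\kappa^{\otimes4}$. It is bounded and self-adjoint.

Let $U$ be $(f^\xi\wedge f)^{\otimes2}$ integrated over the marks on which it depends. Define $V$ in the same way from $(w\otimes1)^{\otimes2}$. Expanding the square and applying Fubini's theorem yields
$$
\int\Delta_j^2\,d(\text{marks})=\langle U,\mathcal T^jV\rangle,\qquad j\ge1. \tag{6}
$$

On a compact interval, the function $t\mapsto t$ is a uniform limit of polynomials divisible by $t^r$, by Stone–Weierstrass. Thus $\mathcal T$ is a norm limit of linear combinations of $\mathcal T^j$ with $j\ge r$. Equations (4) and (6) give $\langle U,\mathcal TV\rangle=0$. Therefore $\Delta_1=0$ almost everywhere.

(iii) Since $w$ is bounded, $L(T)>0$ implies $L(T')>0$. Consequently, pruning below $b$ preserves the conditional mean almost surely.

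Take a neighborhood of depth $R\ge r$ and prune below its depth-two vertices one at a time. Every intermediate pattern is admissible in part (i). The final pattern depends only on the original $2$-neighborhood. Thus $\eta_R=\eta_2$, and letting $R\to\infty$ gives $g_2=0$.

For label prediction, an unordered $2$-neighborhood in the tree is exactly the multiset of pairs $(Y_j,\mathbf N_j)$ over the root's neighbors. An open leaf with a redundant label multiplies (2) by a constant. Such leaves do not affect $\eta_2$, so only $\mathbf N_j^D$ is needed. Total variation convergence transfers this conclusion to the graph. ∎

### Proof of Theorem 2

In parts (i)–(iii), all trees are finite, fully labeled and closed. Their weights are positive and do not depend on the choice of root. Theorem 1 gives the following property.

> **(P)** Changing the label of a vertex $u$ multiplies $L(T)$ by a factor determined by the old and new labels and the $2$-neighborhood of $u$.

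We (i) derive an identity between branch weights, (ii) use it to cut an edge, (iii) obtain formula (1), and (iv) prove consistency.

(i) For a rooted tree $S$, let $h_S(x)$ be its weight with an additional factor $\kappa(x,x_{\rm root})$. Write $h_k$ when $S$ is a single vertex labeled $k$. Each of these functions is bounded above and away from zero.

Let $\mathcal G$ be the multiplicative group they generate, and put $I_l(g)=\int g\,d\nu_l$. For $f,f'\in\mathcal G$, write $f\perp f'$ if
$$
I_l(gff')I_l(g)=I_l(gf)I_l(gf')\qquad\text{for all }g\in\mathcal G,\ l\in[K].
$$
This relation is symmetric. It says that $I_l(gf')/I_l(g)$ is unchanged when $g$ is multiplied by $f$. It is therefore preserved under products and inverses in either argument. If $f\perp f$, equality in Cauchy–Schwarz shows that $f$ is almost surely constant on each class.

Define two subgroups:

- $\mathcal A$ is generated by $h_S/h_{\tilde S}$, where $S,\tilde S$ differ only in their root label.
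- $\mathcal B$ is generated by $h_{S'}/h_{\tilde S'}$, where $S',\tilde S'$ have the same root label.

We claim that $\mathcal A\perp\mathcal B$. Attach to a vertex labeled $l$ one of $S,\tilde S$, one of $S',\tilde S'$, and any further branches. Applying (P) at the root of $S$ gives
$$
I_l(gh_Sh_{S'})I_l(gh_{\tilde S}h_{\tilde S'})
=I_l(gh_Sh_{\tilde S'})I_l(gh_{\tilde S}h_{S'}) \tag{7}
$$
whenever $g$ is a product of branch weights.

Identity (7) is linear in $g\otimes g$. For two such products $g_1,g_2$, the reciprocal of $g_2\otimes g_2$ is a uniform limit of polynomials in $g_2\otimes g_2$. Hence (7) also holds for $g=g_1/g_2$, and so throughout $\mathcal G$. Replacing $g$ by $g/(h_{\tilde S}h_{\tilde S'})$ proves the claim.

(ii) Let $S,S'$ have root labels $k,l$. Write $L(S,S')$ for the weight of the tree obtained by joining their roots. In this notation, a label stands for a one-vertex tree. We show that
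$$
\Gamma(S,S')=\frac{L(S,S')L(k,l)}{L(S,l)L(k,S')}
$$
does not depend on any label.

A non-root vertex of $S'$ has the same $2$-neighborhood whether $S$ or the leaf $k$ is attached. By (P), changing its label preserves $\Gamma$. The same holds for non-root vertices of $S$.

Next, let $f_S=h_S/h_k\in\mathcal B$. Let $g$ be the product of the branch weights below the root of $S'$. Then
$$
\Gamma(S,S')=
\frac{I_l(gh_kf_S)}{I_l(gh_k)}
\bigg/
\frac{I_l(h_kf_S)}{I_l(h_k)}. \tag{8}
$$
Change the root label of $S$ to $\tilde k$, obtaining $\tilde S$. The function
$$
f_S/f_{\tilde S}=(h_S/h_{\tilde S})(h_{\tilde k}/h_k)
$$
belongs to $\mathcal A\cap\mathcal B$. It is therefore constant on $\Omega_l$, and this constant cancels in (8). Also $h_{\tilde k}/h_k\perp f_S$, so replacing $h_k$ by $h_{\tilde k}$ preserves both ratios in (8). Thus $\Gamma$ does not depend on $k$. By symmetry, it does not depend on $l$.

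(iii) Define
$$
\varphi(k,N)=\log I_k\Big(\prod_lh_l^{N(l)}\Big)-\frac12\sum_lN(l)\log L(k,l).
$$
For a tree $T$, let $N_v$ count the labels of all neighbors of $v$, and set
$$
\mathcal R(T)=\log L(T)-\sum_v\varphi(Y_v,N_v).
$$
Since $\varphi(l,e_k)=\frac12\log L(k,l)$, we have $\mathcal R=0$ for stars and single vertices.

Every other tree has an edge whose endpoints both have degree at least two. Cutting this edge gives
$$
\mathcal R(S,S')=\mathcal R(S,l)+\mathcal R(k,S')+\log\Gamma(S,S').
$$
Both trees on the right are smaller. By induction, $\mathcal R(T)$ does not depend on the labels.

Changing the label at the root affects only its own term and its neighbors' terms in $\sum_v\varphi(Y_v,N_v)$. Applying this to a $2$-neighborhood with its leaves closed shows that $\eta_2=\eta^\varphi$. This proves the first assertion. The definition also gives $|\varphi(k,N)|\le C(1+\|N\|_1)$ for a model-dependent constant $C$.

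(iv) Fix $m$. The admissible tables form a compact finite-dimensional box. The loss at a vertex, and its Lipschitz constant in the table, are bounded by a constant times one plus the degree.

Degrees have bounded second moments, and two neighborhoods are asymptotically independent. The average training loss therefore converges uniformly in probability to the population loss. Up to an additive constant, the latter is
$$
E\,\mathrm{KL}(\eta_2\,\|\,\eta^\psi),
$$
where $\psi$ is the candidate table. Omitting the $O_P(1)$ vertices near the test vertex does not affect the limit.

The log-sum-exp function is strictly convex modulo constant shifts. Hence all population minimizers give the same prediction, say $\eta^{(m)}$, on every tree neighborhood. It follows that $\hat\eta-\eta^{(m)}\to0$ in probability.

For large $m$, the truncation of the true $\varphi$ is admissible. Its loss converges pointwise to the loss of $\varphi$ and is bounded by a constant times the size of the $2$-neighborhood. Dominated convergence gives $E\,\mathrm{KL}(\eta_2\|\eta^{(m)})\to0$. Pinsker's inequality proves the mean-square assertion.

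Finally, the excess misclassification probability is at most $\sqrt2\,E\|\eta_n^*-\hat\eta\|$. ∎

### Proof of Theorem 3

Constants $c,C$ depend only on $M$ and may change between lines. Note that $K\le M$. Fix $R\ge\max(r,3)$, and put $g=E\|\eta_R-\eta_2\|^2$.

We (i) bound $g$ by influences across single edges, (ii) carry these influences along a long path, and (iii) bound their decay.

A *fork* $F$ is a depth-$R$ neighborhood with an unlabeled root $u$ and a distinguished child $a$. Write $P(F)$ for the probability of the neighborhood, and set
$$
Q(F)=\frac{P(F)}{q_u(q_a+1)}.
$$
If $a$ has label $k$, define $f_{F,y}$ by
$$
\text{Prob}(Y_u=y,\ X_a\in dx\mid F)=f_{F,y}(x)\,\nu_k(dx).
$$
Each branch at $a$ contributes a function whose maximum is at most $M^2$ times its minimum. Thus
$$
0\le f_{F,y}\le C^{q_a+1}. \tag{9}
$$

Let $\mathcal K_{kl}:L^2(\nu_l)\to L^2(\nu_k)$ have kernel $\kappa$. Define
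$$
p_y=\mathcal K_{kl}^*f_{F,y},\qquad
\mathcal I_l(F)=\sum_{y,z}\|p_y\wedge p_z\|^2_{L^2(\nu_l^{\otimes2})}.
$$
We have $1/M\le\sum_yp_y\le M$, so $\mathcal I_l(F)\le C$.

(i) Let $T$ be the random depth-$R$ neighborhood. Consider a depth-two vertex $b$ with label $l$ and parent $a$. Removing $b$ and its descendants leaves a fork $F_b$. Put $\mathcal I_b=\mathcal I_l(F_b)$.

With $p=\sum_yp_y$, the posterior given $T$ has coordinates $\sigma(p_y)/\sigma(p)$. Here $\sigma$ is the probability measure on $\Omega_l$ determined by the branch at $b$. Its density with respect to $\nu_l$ is at most $C^{q_b+1}$.

Pruning $b$ to a closed leaf replaces $\sigma$ by $\sigma'=\nu_l/\nu_l(\Omega)$. The change in coordinate $y$ has absolute value
$$
\frac{\big|\sum_z(\sigma\otimes\sigma')(p_y\wedge p_z)\big|}{\sigma(p)\sigma'(p)}.
$$
The squared change in the posterior is therefore at most $C^{q_b+1}\mathcal I_b$.

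Condition on the $2$-neighborhood, and suppose it has $\ell$ vertices at depth two. For each such vertex, take as reference the law of a depth-$(R-2)$ tree conditioned on having that root label. By (2), the joint law of the $\ell$ branches has density between $M^{-2\ell}$ and $M^{2\ell}$ with respect to the product of these reference laws.

Each reference law gives probability at least $e^{-M}$ to a closed leaf. Hence, after any fixed collection of branches is pruned, the resulting law is at most $C^\ell$ times the original conditional law.

Now prune all $\ell$ branches in order. The final posterior depends only on the $2$-neighborhood, so its mean squared distance from $\eta_R$ is at least $g$. Let $N$ be the number of vertices through depth three. Telescoping, Cauchy–Schwarz and the preceding domination give
$$
g\le E\Big[C^N\sum_b\mathcal I_b\Big].
$$
All exponential moments of $N$ are bounded in terms of $M$, by comparison with a Poisson($M$) branching process. Since $\mathcal I_b\le C$, another application of Cauchy–Schwarz yields
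$$
g^2\le C\,E\sum_b\frac{\mathcal I_b}{q_uq_a}
\le CM\sum_F\sum_lQ(F)\mathcal I_l(F).
$$
For the last step, fix a fork and sum over the removed branch and its position among the children of $a$. For each label $l$, the total probability is at most $MP(F)$.

There are consequently labels $k,l,y,z$ with the following property. From now on, sum only over forks whose distinguished child has label $k$. Put
$$
v_F=f_{F,y}\wedge f_{F,z},\qquad
A=(\mathcal K_{kl}\mathcal K_{kl}^*)^{\otimes2},\qquad
\Sigma=\sum_FQ(F)\,v_F\otimes v_F.
$$
The operators $A$ and $\Sigma$ on $L^2(\nu_k^{\otimes2})$ are positive semidefinite, and
$$
\operatorname{tr}(A\Sigma)\ge cg^2,\qquad
\operatorname{tr}A\le M^4,\qquad
\operatorname{tr}\Sigma\le C. \tag{10}
$$
The last bound follows from (9). We may assume $g>0$, so that $y\ne z$.

(ii) Let $i=\lfloor r/2\rfloor$. Take forks $F,F'$ with roots $u,u'$ and distinguished children $a,a'$. Join $a$ to $a'$ by a path of $2i$ edges, whose closed interior vertices have alternating labels $l,k,\ldots,l$.

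Root the resulting pattern at $u$. List the successive vertices after $a$ on the path to $u'$ as last children. Let $\mathcal E_\beta$ be the event that the tree matches this pattern with $Y_{u'}=\beta$. By (2),
$$
\text{Prob}(\mathcal E_\beta,\ Y_u=\alpha)
=\frac{P(F)P(F')\,q_{u'}}{(q_a+1)(q_{a'}+1)}\,H_{\alpha\beta},
$$
where the child counts refer to the original forks and
$$
H_{\alpha\beta}=\big\langle f_{F,\alpha},(\mathcal K_{kl}\mathcal K_{kl}^*)^if_{F',\beta}\big\rangle.
$$
Write $H_\beta=\sum_\alpha H_{\alpha\beta}$ and $\rho_\beta=(H_{\alpha\beta}/H_\beta)_\alpha$. Then $\sum_\beta H_\beta\le M^{2i}$.

The vertex $u'$ has depth $2i+2>r$. Thus $\eta_r$ takes one value $\bar\eta$ on all the events $\mathcal E_\beta$ for this pair of forks.

A tree matching one of these patterns determines it once we choose $a$ among the root's $q_u$ children and the original position of $a'$ among the $q_{u'}$ children of $u'$. Hence
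$$
\sum_{F,F',\beta}\frac{1(\mathcal E_\beta)}{q_uq_{u'}}\le1.
$$
Applying Jensen's inequality on each event gives
$$
g_r\ge\sum_{F,F'}Q(F)Q(F')\sum_\beta H_\beta\|\rho_\beta-\bar\eta\|^2. \tag{11}
$$

Let $\Delta=H_{yy}H_{zz}-H_{yz}H_{zy}$. Then
$$
2\Delta=\langle v_F,A^iv_{F'}\rangle,\qquad
|\Delta|\le H_yH_z\|\rho_y-\rho_z\|.
$$
The inner sum in (11) is therefore at least
$$
\frac{H_yH_z}{H_y+H_z}\|\rho_y-\rho_z\|^2
\ge\frac{\Delta^2}{H_yH_z(H_y+H_z)}
\ge M^{-6i}\langle v_F,A^iv_{F'}\rangle^2. \tag{12}
$$
Summing over forks yields
$$
g_r\ge M^{-6i}\operatorname{tr}(\Sigma A^i\Sigma A^i).
$$

(iii) Work in an orthonormal eigenbasis of $A$, with eigenvalues $\lambda_j\ge0$. Let $\tau=\sum_j\lambda_j\Sigma_{jj}$, and let $C_0$ bound both $\operatorname{tr}A$ and $\operatorname{tr}\Sigma$.

Terms with $\lambda_j<\tau/(3C_0)$ contribute at most $\tau/3$. The same is true of terms with $\Sigma_{jj}<\tau/(3C_0)$. Thus some $j$ has both quantities at least $\tau/(3C_0)$, and
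$$
\operatorname{tr}(\Sigma A^i\Sigma A^i)
=\sum_{j,j'}\lambda_j^i\lambda_{j'}^i\Sigma_{jj'}^2
\ge\Big(\frac{\tau}{3C_0}\Big)^{2i+2}.
$$
By (10), $g_r\ge(g/C)^{4i+4}\ge(g/C)^{2r+4}$. Letting $R\to\infty$ replaces $g$ by $g_2$.

Finally, use (3). If $G_\infty\ge G_2/2$, then $G_r\ge G_2/2$. Otherwise $g_2\ge G_2/2$. Since $G_2\le1$, either case proves the theorem after enlarging $C$. ∎

### Proof of Theorem 4

(a) This was included in the proof of Theorem 1.

(b) The root is now integrated against the same family $\nu_o$ as the other closed vertices. Equations (4)–(6) therefore also hold when $a$ is the root and $b$ is its child. Pruning below every child shows that $g_r=0$ implies $\eta_\infty=\eta_1$.

(c) Mark $k\in[K]$ now has measure $(1-\epsilon)\mu_k$, and the missing mark has measure $\epsilon\mu$. Take $a$ to be the root and $b$ a child. Give all subdividing vertices the missing mark, and form $T'$ by replacing the branch at $b$ with a closed leaf having the missing mark.

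Up to positive constants, (5) holds with every $\nu_{o_i}$ equal to $\nu$. If $b$ shows label $k$, the indicator of $\Omega_k$ is absorbed into $w$. The marks are discrete, so the same operator argument applies on $L^2(\nu^{\otimes4})$ without integrating over marks.

If $g_r=0$, we can thus replace every branch at the root by an unlabeled leaf without changing the posterior. Only the degree remains. ∎

### Proof of Theorem 5

Let $\eta_r^+$ be the tree posterior when the latent points at depth $r\ge1$ are also revealed. We first show that
$$
G_r\le E\|\eta_r^+-\eta_r\|^2. \tag{13}
$$
In the graph, reveal the latent points of all vertices at distance at least $r$, including those in other components. There remain $O_P(1)$ vertices with unknown latent points. For each of them, the non-edge likelihood is
$$
\exp\Big(-\frac1n\sum_j\kappa(x,X_j)+O_P(1/n)\Big).
$$
By the law of large numbers, this converges to $e^{-d(x)}$ in $L^1(\mu)$, in probability. The remaining factors are those of the tree likelihood and are bounded above and away from zero. The augmented posterior therefore converges to $\eta_r^+$. Jensen's inequality gives (13).

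(a) In a DC-SBM, a revealed latent point at depth one enters the likelihood only through its label and a factor $\theta$. That factor cancels on normalization, so $\eta_1^+=\eta_1$.

In a PABM, an edge from a depth-one vertex $v$ to a depth-two vertex $b$ contributes $a_{Y_b}(x_v)a_{Y_v}(x_b)$. The second factor cancels, so $\eta_2^+=\eta_2$. Now apply (13).

(b) Put $\Sigma_k=\int xx^\top\nu_k(dx)$. The closed path with labels $y,k,l,z$ has weight
$$
b_y^\top J\Sigma_kJ\Sigma_lJb_z.
$$
If $r^*<\infty$, property (P) shows that this matrix in $(y,z)$ has rank at most one. The spanning assumption then gives $\operatorname{rank}(\Sigma_kJ\Sigma_l)\le1$.

Latent vectors in class $k$ lie almost surely in the range of $\Sigma_k$. Thus $\kappa$ factors on every block $\Omega_k\times\Omega_l$. Positivity and symmetry give the PABM form.

If $J=I$, taking $l=k$ shows that $\Sigma_k$ has rank one. Each class then lies on a ray, which gives a DC-SBM. The converses follow from (a).

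(c) A constant kernel has $r^*=0$. A positive SBM with two distinct rows has $r^*=1$.

For $r^*=2$, let $x=(y,s)$ be uniform on $\{\pm1\}^2$, with label $y$, and set
$$
\kappa\big((y,s),(y',s')\big)=(1+sy'/2)(1+s'y/2).
$$
This PABM exhibits the monophily studied in [17]. Its degree function is $d\equiv1$. The root's neighbor counts depend only on $s$, so they are independent of its label.

However, a closed path with labels $y,k,z$ has weight proportional to $1+yz/4$. The second hop is therefore informative, and $r^*=2$. The value $r^*=\infty$ occurs in part (d), by Theorem 1.

(d) Let $s$ be uniform on $\{\pm1\}$. Let the label equal $s$ with probability $3/4$ and $-s$ otherwise, and take $\kappa=1+tss'$. Again $d\equiv1$.

Fix the two interior labels of a closed three-edge path. Its matrix of weights, indexed by the endpoint labels, is a product of nonsingular $2\times2$ matrices. Exactly three factors depend on $t$, and each has determinant $4t$. The product therefore has determinant of absolute value $ct^3$.

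The two choices of the far label give the same $2$-neighborhood. The calculation in (12) yields $G_2\ge g_2\ge c't^6$.

For the upper bound, the half log-odds of $s$ propagate along an edge through
$$
x\mapsto\operatorname{artanh}(t\tanh x).
$$
This map is $t$-Lipschitz and has absolute value at most $2t$. If generation $r$ has $V_r$ vertices, revealing their latent points changes the root's half log-odds by at most $4t^rV_r$.

The offspring law is Poisson with mean one, so $EV_r^2=r+1$. Equation (13) gives $G_r\le C(r+1)t^{2r}$. Letting $t\to0$ rules out any exponent smaller than $r/3$ in Theorem 3. ∎
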